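# Competitive Voter Priming: Heterogeneous Voters, Diminishing Returns, and the Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Campaigns prime voters by shifting the salience of issues. Shaki, Aumann and Kraus analyzed the resulting game when all voters respond to spending in the same linear way. We keep their stochastic voting rule and allow each voter arbitrary concave, nondecreasing responses. A lone campaign then faces an intractable problem: it is NP-hard to tell whether it can get almost all of the votes or almost none.

A funded rival changes this. Consider two candidates with fixed budget shares $\beta$ and $1-\beta$, and full turnout. The equilibrium ratio of their vote shares can be approximated in polynomial time within any factor above $1/(\beta(1-\beta))$, and pure strategies certify the estimate. No smaller factor is possible unless P = NP, even for linear responses. In particular, with equal budgets the winner can be identified efficiently if it can secure a fixed share above two thirds, and two thirds is optimal.

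We also find the exact factor with abstention and under a bound on the elasticity of the responses. With increasing returns no constant factor is possible unless P = NP. For concave responses and any number of funded candidates, approximate pure equilibria exist, with a factor independent of the numbers of voters and issues.

## 1 Introduction

A campaign can win votes by changing which issues voters weigh most. This instrument, *priming*, is shared: all candidates act on the same saliences, and money spent on an issue has the same effect whoever spends it. A message that attracts some voters may send others to the rival.

Shaki, Aumann and Kraus (2025), henceforth SAK, studied equilibria and algorithms for priming games. In their model, spending raises salience linearly, at a rate common to all voters. The electorate then collapses to one number per candidate and issue. They name diminishing returns and persuasion as the next steps. Voters also differ in which messages reach and move them, and with such differences the collapse fails.

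This paper determines how well the outcome of a two-candidate race can then be computed. Hardness of manipulation is often viewed as a protection for elections, and one might expect an opponent to make a campaign's problem harder still. For approximating the outcome of priming, the opposite holds. The problem is inapproximable without a rival. With a rival it is approximable within a constant, and we identify the best constant.

### 1.1 Summary of Results

We measure a candidate's result by its *odds* $r/(1-r)$, where $r$ is its vote share. Let two candidates hold budget shares $\beta$ and $\gamma=1-\beta$. Let $\alpha$ bound the elasticity of the voters' responses; every concave nondecreasing response qualifies with $\alpha=1$. Table 1 gives the main result.

| campaigns | responses | turnout | best polynomial-time factor |
|---|---|---|---|
| one | concave, $\alpha\le1$ | either | no constant (Theorem 1) |
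| two | concave, $\alpha\le1$ | full | $(\beta\gamma)^{-\alpha}$ (Theorems 2, 3) |
| two | concave, $\alpha\le1$ | abstention allowed | $(\beta\gamma)^{-2\alpha}$ (Theorems 2, 3) |
| two | power law, $\alpha>1$ | either | no constant (Theorem 4) |

**Table 1: Approximating the equilibrium odds.** The parameters $\alpha,\beta$ are fixed. Every factor above the stated one is achievable, and none below it unless P = NP.

The algorithm is linear in the number of voters and does not use the budgets. It also covers persuasion when the joint returns to persuasion and priming are diminishing. For $\alpha=1$, the lower bounds need only one change to the SAK model: the response rates may depend on the voter. For $\alpha\neq1$ they use messages that affect several issues.

For any number of funded candidates and concave responses, we prove that approximate pure equilibria exist (Theorem 5). The factor is at most 3 if turnout is full and nobody holds over half of the money. For two-candidate presidential elections, we find the margin at which identifying the winner becomes tractable (Theorem 6).

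The main arguments appear in the body, and the remaining proofs in the appendix.

### 1.2 Related Work

The complexity of election control goes back to Bartholdi, Tovey and Trick (1992). Fitzsimmons, Hemaspaandra and Hemaspaandra (2013) show that opposing manipulators can raise it to higher levels of the polynomial hierarchy. Lu et al. (2019) and Estornell et al. (2020) study a single actor who selects or reweights issues. They prove hardness, and the latter give an algorithm for linear stochastic voting.

SAK is the closest work. It proves that pure parliamentary equilibria exist, and computes them in polynomial time for two candidates. Economic models of priming include Amorós and Puy (2007), Aragonès, Castanheira and Giani (2015), and Denter (2020), who adds persuasion. These do not address computation.

With linear responses, a candidate's vote is a sum of linear ratios. Strong inapproximability is known for related sums in mixed logit assortment optimization (Désir, Goyal and Zhang 2022). Theorem 1 is therefore mainly a point of comparison for the competitive results.

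Our algorithm compares the priming game with a lottery contest in the tradition of Friedman (1958) and Snyder (1989), where spending helps only the spender. Splitting a variable into an increasing and a decreasing copy is familiar from mixed monotonic programming (Matthiesen et al. 2020). We solve the contest by online gradient descent (Zinkevich 2003).

Our lower bound tests agreement among many neighbors in a Label Cover instance, as in Feige (1998). It ends with the self-reduction of Even, Selman and Yacobi (1984) for pairs of formulas of which exactly one is satisfiable.

## 2 Model

There are voters $V$, at least two candidates $C$, issues $I$, and $n$ *messages* on which money can be spent. We scale the total budget to 1 and write $\beta_c$ for the share of candidate $c$. A pure strategy of $c$ is a point $x^c$ of
$$\Delta=\Big\{x\in\mathbb R_+^n:\sum_j x_j\le1\Big\}.$$
The total investment is $w=\sum_c\beta_cx^c\in\Delta$.

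Voter $v$ gives issue $i$ salience $s_i^v(w)$. It gives candidate $c$ a quality score $q_i^v(c)\ge0$, with $\sum_cq_i^v(c)\le1$. The remainder $q_i^v(\bot)=1-\sum_cq^v_i(c)$ goes to abstention, denoted $\bot$. The *support* of $v$ for $c\in C\cup\{\bot\}$, and the probability that $v$ chooses $c$, are
$$a_c^v(w)=\sum_iq_i^v(c)\,s_i^v(w),\qquad p^v(c,w)=\frac{a_c^v(w)}{\sum_{d\in C\cup\{\bot\}}a_d^v(w)}.$$
This is the voting rule of SAK. With $p(c,w)=\sum_vp^v(c,w)$, the share and odds of $c$ are
$$r(c,w)=\frac{p(c,w)}{\sum_{d\in C}p(d,w)},\qquad \operatorname{odds}(c,w)=\frac{r(c,w)}{1-r(c,w)}.$$

Only the support functions matter, so we take them as the description of an *electorate*. We assume that at $w=0$ each voter has positive total support, and each candidate has positive support from some voter. Turnout is *full* if $a_\bot^v\equiv0$ for all $v$.

**Definition 1.** Let $0<\alpha\le1$. An electorate is *$\alpha$-diminishing* if every support function $f:\mathbb R^n_+\to\mathbb R_+$ is continuous, concave and nondecreasing, and
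$$f(tw)\ge t^\alpha f(w)\qquad\text{for all }w\ge0,\ t\in[0,1].$$
We set $\kappa=\alpha$ under full turnout, and $\kappa=2\alpha$ when abstention is allowed.

For $\alpha=1$ the displayed condition follows from concavity. The definition covers the following cases.

- **Linear electorates.** There is one message per issue, and $s_i^v(w)=s_i^v(0)+\rho_i^vw_i$ with $\rho_i^v\ge0$. The SAK model is the case $\rho_i^v=\rho_i$.
- **Diminishing returns.** An example is $s_i^v(w)=s_i^v(0)+\rho_i^vw_i^\alpha$.
- **Power electorates.** Each support function is a nonnegative multiple of $X(w)^\alpha$, where $X$ is an *exposure*: an affine function with nonnegative coefficients.
- **Persuasion.** Unnormalized quality scores respond to spending as $X(w)^{\alpha_1}$ and saliences as $Y(w)^{\alpha_2}$, for exposures $X,Y$ and $\alpha=\alpha_1+\alpha_2\le1$.

**Parliamentary Elections.** The utility of $c$ is $r(c,w)$. For two candidates $A,B$, write $\beta=\beta_A$ and $\gamma=\beta_B$. The game is then constant-sum and continuous, so it has a value $r^*$ for $A$ in mixed strategies (Glicksberg 1952). The *equilibrium odds* are $\Omega=r^*/(1-r^*)$. To approximate $\Omega$ within a factor $K$ is to output an interval $[L,KL]$ containing it.

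**Presidential Elections.** The candidate with the largest expected vote gets utility 1, shared equally in a tie.

A pure strategy *secures* odds $K$ if it yields odds at least $K$ whatever the others do. If $A$ can secure $K$, then $\Omega\ge K$. If $B$ can, then $\Omega\le1/K$.

Our algorithm evaluates support functions and their supergradients. A *pass* does so for every voter. For linear and power electorates with rational data and fixed rational $\alpha$, the running time is polynomial in the usual bit model.

### 2.1 Simplifications

The voters cannot be aggregated. Instead, we separate the favorable effects of spending from the unfavorable ones. Fix $c$, and write
$$a^v=a_c^v,\qquad b^v=\sum_{d\in C\setminus\{c\}}a_d^v,\qquad o^v=a_\bot^v.$$
For $x,y\in\mathbb R^n_+$ define $R_c(x,y)=P(x,y)/Q(x,y)$, where
$$P(x,y)=\sum_v\frac{a^v(x)}{a^v(x)+b^v(y)+o^v(y)},\qquad Q(x,y)=\sum_v\frac{b^v(y)}{b^v(y)+a^v(x)+o^v(x)}.$$
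These are the odds in an auxiliary contest, in which $x$ has only the effects that help $c$ and $y$ only those that hurt it.

**Lemma 1.** *For an $\alpha$-diminishing electorate:*

1. *$R_c(w,w)=\operatorname{odds}(c,w)$.*
2. *$R_c$ is positive, continuous, nondecreasing in $x$, and nonincreasing in $y$.*
3. *$\ln R_c$ is concave in $x$ and convex in $y$.*
4. *For $0<t\le1$, $R_c(tx,y)\ge t^\kappa R_c(x,y)$ and $R_c(x,ty)\le t^{-\kappa}R_c(x,y)$.*

The next lemma lets us prove lower bounds for power electorates only.

**Lemma 2.** *A power electorate with $\alpha=1$ can be rewritten in polynomial time as a linear electorate with the same voting probabilities and one extra message that has no effect. Full turnout is preserved.*

## 3 Parliamentary Elections

In all hardness statements, $\alpha$ and $\beta$ are fixed rational numbers.

### 3.1 Best Response Strategies

We begin with a candidate whose rival has no money.

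**Theorem 1.** *Fix $\alpha\in(0,1]$ and $\delta\in(0,1/2)$, and let $\beta=1$. For power electorates with full turnout, it is NP-hard to distinguish $\max_wr(A,w)\ge1-\delta$ from $\max_wr(A,w)\le\delta$.*

### 3.2 Two Candidates

From now on $0<\beta<1$. Voter-specific rates can destroy pure equilibria.

**Example 1.** Take equal budgets, two issues and two voters, with all initial saliences $1/2$. Voter $v$ backs $A$ on issue $v$, where its rate is $2M$. It backs $B$ on the other issue, where its rate is $M$. Let $t=w_1/(w_1+w_2)$. As $M\to\infty$, the share of $A$ tends to
$$\frac t{1+t}+\frac{1-t}{2-t},$$
uniformly on $w_1+w_2\ge1/2$. This function is concave and symmetric about $1/2$.

Against any pure strategy, $A$ can spend its whole budget so that $t=1/2$, which gives $2/3$. Against any pure strategy, $B$ can spend everything on the issue $A$ funds more. Then $|t-1/2|\ge1/4$, which gives at most $22/35<2/3$. So for large $M$ there is no pure equilibrium.

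#### Approximating the Equilibrium

We solve the auxiliary contest, giving *each* side the entire budget. Let $R=R_A$ and $\Psi=\ln R$.

**Algorithm 1.** The input is an electorate and $\varepsilon\in(0,1]$.

1. Set $\delta=\varepsilon/5$, $G=2n/\delta$ and $T=\lceil32n^2/\delta^4\rceil$. Let $\Delta_\delta=(1-\delta)\Delta+(\delta/n)\mathbf 1$, and pick $x_1,y_1\in\Delta_\delta$.
2. For $t=1,\dots,T-1$, move $x_t$ along a supergradient of $\Psi(\cdot,y_t)$, and move $y_t$ against a subgradient of $\Psi(x_t,\cdot)$. Use step size $\sqrt2/(G\sqrt T)$. Project both onto $\Delta_\delta$ to get $x_{t+1},y_{t+1}$.
3. Return the averages $\bar x,\bar y$ of the iterates, and $\Lambda=R(\bar x,\bar y)$.

**Lemma 3.** *For an $\alpha$-diminishing electorate, Algorithm 1 makes $O(n^2/\varepsilon^4)$ passes. For all $w\in\Delta$, its output satisfies $R(\bar x,w)\ge e^{-\varepsilon}\Lambda$ and $R(w,\bar y)\le e^{\varepsilon}\Lambda$.*

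**Theorem 2.** *For an $\alpha$-diminishing electorate and every $\beta\in(0,1)$,*
$$e^{-\varepsilon}\beta^\kappa\Lambda\ \le\ \Omega\ \le\ e^{\varepsilon}\gamma^{-\kappa}\Lambda .$$
*Candidate $A$ secures the lower bound by playing $\bar x$. Candidate $B$ holds the odds of $A$ to the upper bound by playing $\bar y$.*

*Proof.* Let $w=\beta\bar x+\gamma y$ for any $y\in\Delta$. The pooled investment $w$ is itself a feasible strategy in the auxiliary contest, and $w\ge\beta\bar x$. By Lemmas 1 and 3,
$$\operatorname{odds}(A,w)=R(w,w)\ge R(\beta\bar x,w)\ge\beta^\kappa R(\bar x,w)\ge e^{-\varepsilon}\beta^\kappa\Lambda .$$
Likewise, for $w=\beta x+\gamma\bar y$,
$$R(w,w)\le R(w,\gamma\bar y)\le\gamma^{-\kappa}R(w,\bar y)\le e^{\varepsilon}\gamma^{-\kappa}\Lambda.\qquad∎$$

The proof explains why a rival helps. A lone campaign must search for a mix of messages that does not backfire. A rival can buy the backfiring messages itself, at scale $\gamma$, and this caps the reward for that search.

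#### The Exact Threshold

Let $\Gamma=(\beta\gamma)^{-\kappa}$. Our main theorem says that no efficient algorithm improves on this factor.

**Theorem 3.** *Fix $\alpha\in(0,1]$, $\beta\in(0,1)$, whether abstention is allowed, and constants $0<L<H$. Consider the problem of distinguishing $\Omega\ge H$ from $\Omega\le L$.*

1. *If $H/L>\Gamma$, it is solvable in polynomial time for $\alpha$-diminishing electorates.*
2. *If $H/L<\Gamma$, it is not solvable in polynomial time unless P = NP. This holds for power electorates, and for linear electorates when $\alpha=1$. It holds even under the promise that $A$ can secure odds $H$ or $B$ can secure odds $1/L$.*

The proof uses two lemmas. The first turns a formula into two random linear forms. They nearly agree on every campaign if the formula is unsatisfiable. Otherwise, some campaign raises the first while usually leaving the second at zero.

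**Lemma 4.** *Fix an integer $N\ge2$ and $\epsilon\in(0,1)$. From a Boolean formula $\phi$ one can construct in polynomial time a set of messages and a list of pairs $(g,h)$ of nonnegative rational vectors indexed by the messages. A uniformly random pair from the list satisfies:*

1. *$\mathbb E\,g_j=1$ for every message $j$.*
2. *If $\phi$ is satisfiable, there is $x^\circ\in\Delta$ such that $g\cdot x^\circ=1$ always. The variable $h\cdot x^\circ$ is independent of $g$; it equals $N$ with probability $1/N$ and $0$ otherwise. Moreover, $\mathbb E[h\mid g,\ h\cdot x^\circ=0]\le g$ coordinatewise.*
3. *If $\phi$ is unsatisfiable, then $\Pr[\,|h\cdot x-g\cdot x|>\epsilon\,]\le\epsilon$ for every $x\in\Delta$.*

We give each candidate a formula. Let $\theta=1/N$. Apply Lemma 4 with $\epsilon=\theta^2$ to $\phi$ and $\phi'$, on disjoint message sets, and extend all vectors by zeros. For independent pairs $(g,h)$ and $(g',h')$, define the exposures
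$$X(w)=\theta+(g+h')\cdot w,\qquad Y(w)=\theta+(h+g')\cdot w .$$
Exposure $X$ will favor $A$, and $Y$ will favor $B$. Both candidates may buy all messages. Swapping the formulas swaps $X$ and $Y$.

**Lemma 5.** *Let $\phi'$ be unsatisfiable, and let $\theta\le\beta\le1$.*

1. *Suppose $\phi$ is satisfiable. Let $\psi:[0,\infty)\to[0,1]$ be convex and nonincreasing. For every $y\in\Delta$, at $w=\beta x^\circ+\gamma y$,*
$$\mathbb E\,\psi(Y/X)\ge\psi(\gamma+\theta)-2\theta .$$
2. *If $\phi$ is unsatisfiable, then $\Pr[X>(1+2\theta)Y]\le2\theta$ at every $w\in\Delta$.*

*Proof.* For part 1, put $t=(g+g')\cdot y$, so that $\mathbb Et\le1$. We have
$$X=\theta+\beta+\gamma(g+h')\cdot y.$$
The event $\mathcal E=\{h\cdot x^\circ=0\}$ has probability $1-\theta$ and is independent of $(g,g',h')$. Given $\mathcal E$ and $(g,g',h')$, the value of $X$ is fixed. By Lemma 4(2), the conditional mean of $Y$ is at most $\theta+\gamma t$. Jensen's inequality gives
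$$\mathbb E\,\psi(Y/X)\ge\mathbb E\,\psi\Big(\frac{\theta+\gamma t}{X}\Big)-\theta .$$

By Lemma 4(3) for $\phi'$, we have $h'\cdot y\ge g'\cdot y-\theta^2$ except with probability $\theta^2$. In that case $X\ge\beta+\gamma t$. Hence
$$\mathbb E\,\psi(Y/X)\ge\mathbb E\,\psi\Big(\frac{\theta+\gamma t}{\beta+\gamma t}\Big)-2\theta .$$
Since $\theta\le\beta$, the fraction is concave and nondecreasing in $t$. Its composition with $\psi$ is therefore convex and nonincreasing. By Jensen's inequality, the expectation is at least the value at $t=1$, which is $\psi(\gamma+\theta)$.

For part 2, apply Lemma 4(3) to both formulas. Except with probability $2\theta^2$, we have $X-Y\le2\theta^2\le2\theta Y$. ∎

*Proof of Theorem 3.* For part 1, choose $\varepsilon$ with $e^{2\varepsilon}\Gamma<H/L$. The interval of Theorem 2 contains $\Omega$ and cannot meet both $(0,L]$ and $[H,\infty)$.

For part 2, the assumption $H/L<\Gamma$ lets us pick a rational $\lambda$ with
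$$\lambda\gamma^{-\kappa}>H,\qquad\lambda\beta^\kappa<L.$$
We build an electorate from $(\phi,\phi')$ with the following property.

> (∗) If only $\phi$ is satisfiable, $A$ can secure odds $H$. If only $\phi'$ is satisfiable, $B$ can secure odds $1/L$.

For $\mu>0$ let $\psi_\mu(\zeta)=\mu/(\mu+\zeta^\alpha)$. This function is decreasing, and it is convex because $\alpha\le1$.

*Full turnout.* For each of the polynomially many outcomes $(g,h,g',h')$, create one voter with
$$(a_A,a_B)=(\lambda X^\alpha,\,Y^\alpha).\tag{1}$$
Then $r(A,w)=\mathbb E\,\psi_\lambda(Y/X)$. If only $\phi$ is satisfiable, Lemma 5 shows that $x^\circ$ guarantees $A$ a share of at least $\psi_\lambda(\gamma+\theta)-2\theta$. As $\theta\to0$, the corresponding odds tend to $\lambda\gamma^{-\alpha}>H$.

Symmetrically, $r(B,w)=\mathbb E\,\psi_{1/\lambda}(X/Y)$. If only $\phi'$ is satisfiable, $B$ secures odds tending to $\lambda^{-1}\beta^{-\alpha}>1/L$. A small constant $\theta$ gives (∗).

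*Abstention allowed.* Write $\lambda=n_1/n_2$ with positive integers $n_1,n_2$, and let $\nu>0$ be rational. For each outcome create

- $n_1$ voters with $(a_A,a_B,a_\bot)=(\nu X^\alpha,0,Y^\alpha)$, and
- $n_2$ voters with $(a_A,a_B,a_\bot)=(0,\nu Y^\alpha,X^\alpha)$.

Suppose only $\phi$ is satisfiable and $A$ plays $x^\circ$. Two applications of Lemma 5 give
$$\operatorname{odds}(A,w)=\lambda\,\frac{\mathbb E\,\psi_\nu(Y/X)}{1-\mathbb E\,\psi_{1/\nu}(Y/X)}\ \ge\ \lambda\,\frac{\psi_\nu(\gamma+\theta)-2\theta}{1-\psi_{1/\nu}(\gamma+\theta)+2\theta}.$$
As $\theta\to0$, the right side tends to
$$\lambda\,\frac{1+\nu\gamma^\alpha}{\gamma^\alpha(\nu+\gamma^\alpha)}.$$
As $\nu\to0$, this tends to $\lambda\gamma^{-2\alpha}>H$. By symmetry, the corresponding limit for $B$ is $\lambda^{-1}\beta^{-2\alpha}>1/L$. Choosing first $\nu$ and then $\theta$ to be small constants gives (∗).

*Solving SAT.* Suppose the promise problem has a polynomial-time algorithm. Clock it so that it answers on every input. Given a formula, let $\phi$ and $\phi'$ be its restrictions with the first variable set to 0 and to 1. Run the algorithm on the electorate built from $(\phi,\phi')$. Continue with $\phi$ if it answers "$\Omega\ge H$", and with $\phi'$ otherwise.

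If exactly one restriction is satisfiable, (∗) ensures that it is chosen. If both are, either choice is good. So a satisfiable input leads to a satisfying assignment, which we check at the end. Hence P = NP. The claim for linear electorates follows from Lemma 2. ∎

#### Increasing Returns

Among power electorates, the linear case is exactly where the benefit of competition ends.

**Theorem 4.** *Fix $\alpha>1$ and $\beta\in(0,1)$. For power electorates with exponent $\alpha$ and full turnout, it is NP-hard to approximate $\Omega$ within any constant factor.*

### 3.3 General Number of Candidates

Diminishing returns alone do not destroy pure equilibria. The fixed-point argument of SAK extends when all voters share the same responses.

**Proposition 1.** *Suppose $s_i^v(w)=s_i^v(0)+f_i(w_i)$ and $\sum_is_i^v(0)=1$ for every $v$. Suppose each $f_i$ is continuous, concave and nondecreasing, with $f_i(0)=0$. Then the parliamentary game has a pure Nash equilibrium.*

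By Example 1, this fails for voter-specific responses. An approximate version survives.

**Theorem 5.** *Let the electorate be $\alpha$-diminishing, let all budgets be positive, and put $\gamma_c=1-\beta_c$. Fix $\varepsilon\in(0,1]$.*

1. *For each $c$, one can compute in polynomial time a strategy that secures odds within a factor $e^{2\varepsilon}(\beta_c\gamma_c)^{-\kappa}$ of the best that $c$ can secure.*
2. *There is a pure profile in which no candidate $c$ can, by deviating, multiply its odds by more than $(1+1/\gamma_c)^\kappa$.*
3. *Such a profile with the factor $e^{2\varepsilon}(4|C|^2/\gamma_c)^\kappa$ can be computed in polynomial time.*

The same factors bound the gain in vote share. In the profiles we construct, all candidates use the same mix of messages.

## 4 Presidential Elections

Consider two candidates. One that can secure odds above 1 wins in every equilibrium. We ask how large its advantage must be before it can be recognized efficiently.

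**Theorem 6.** *Fix $\alpha\in(0,1]$, $\beta\in(0,1)$, whether abstention is allowed, and $K>1$. Consider $\alpha$-diminishing electorates in which one of the two candidates can secure odds $K$.*

1. *If $K>\sqrt\Gamma$, that candidate can be identified in polynomial time.*
2. *If $K<\sqrt\Gamma$, it cannot, unless P = NP.*
3. *If $K>\Gamma$, a strategy that wins against every reply can be computed in polynomial time. Together with any reply, it forms an exact Nash equilibrium.*

*Proof.* Parts 1 and 2 are Theorem 3 with $H=K$ and $L=1/K$. For part 3, suppose the candidate is $A$; the other case is symmetric. Theorem 2 gives $\Lambda\ge e^{-\varepsilon}\gamma^\kappa K$. So $\bar x$ secures odds $e^{-2\varepsilon}K/\Gamma$, which exceeds 1 for small $\varepsilon$. ∎

With equal budgets, the critical vote share is $2^\kappa/(1+2^\kappa)$. For linear electorates it is $2/3$ under full turnout and $4/5$ with abstention. For $\alpha=1/2$ and full turnout it is $2-\sqrt2\approx0.586$.

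For finding a winning campaign, we have a lower bound that does not match part 3.

**Proposition 2.** *Fix $\alpha\in(0,1]$, $\beta\in(0,1)$ and $1<K<\gamma^{-\alpha}$. Consider power electorates with full turnout in which $A$ can secure odds $K$. Unless P = NP, no polynomial-time algorithm finds a strategy for $A$ that wins against every reply.*

## 5 Conclusions and Discussion

With concave responses, a two-candidate electorate has an efficiently computable index $\Lambda$ that does not depend on how the total budget is divided. Up to the algorithm's accuracy, the equilibrium odds lie between $\beta^\kappa\Lambda$ and $\gamma^{-\kappa}\Lambda$. No efficient method gives a narrower window on all electorates unless P = NP. The window widens without bound as either budget share vanishes.

Three questions remain open.

- The threshold concerns estimating the outcome, and hence also computing a campaign together with its guarantee. For finding a winning campaign, a gap remains between Proposition 2 and Theorem 6(3).
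- For $\alpha<1$, our hard instances let one message affect several issues. A better factor may be possible when each salience depends only on the spending on its own issue.
- We do not know the best factors in Theorem 5(2) and (3), or whether the dependence on $|C|$ in the latter is necessary.

## References

Amorós, P.; and Puy, M. S. 2007. Dialogue or issue divergence in the political campaign? CORE Discussion Paper 2007/84.

Aragonès, E.; Castanheira, M.; and Giani, M. 2015. Electoral competition through issue selection. *American Journal of Political Science* 59.

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.

Bartholdi, J.; Tovey, C.; and Trick, M. 1992. How hard is it to control an election? *Mathematical and Computer Modelling* 16.

Denter, P. 2020. Campaign contests. *European Economic Review* 127.

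Désir, A.; Goyal, V.; and Zhang, J. 2022. Capacitated assortment optimization: Hardness and approximation. *Operations Research* 70.

Estornell, A.; Das, S.; Elkind, E.; and Vorobeychik, Y. 2020. Election control by manipulating issue significance. In *UAI*.

Even, S.; Selman, A.; and Yacobi, Y. 1984. The complexity of promise problems with applications to public-key cryptography. *Information and Control* 61.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Fitzsimmons, Z.; Hemaspaandra, E.; and Hemaspaandra, L. 2013. Control in the presence of manipulators: Cooperative and competitive cases. In *IJCAI*.

Friedman, L. 1958. Game-theory models in the allocation of advertising expenditures. *Operations Research* 6.

Glicksberg, I. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3.

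Lu, J.; Zhang, D. K.; Rabinovich, Z.; Obraztsova, S.; and Vorobeychik, Y. 2019. Manipulating elections by selecting issues. In *AAMAS*.

Matthiesen, B.; Hellings, C.; Jorswieck, E.; and Utschick, W. 2020. Mixed monotonic programming for fast global optimization. *IEEE Transactions on Signal Processing* 68.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27.

Shaki, J.; Aumann, Y.; and Kraus, S. 2025. Voter priming campaigns: Strategies, equilibria, and algorithms. In *AAAI*.

Snyder, J. 1989. Election goals and the allocation of campaign resources. *Econometrica* 57.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## Appendix

### A.1 Proofs from Section 2

**Proof of Lemma 1.** Each denominator in $P$ and $Q$ is at least the voter's total support at zero, so it is positive. Also $P,Q>0$, since every candidate has some initial support. Parts 1 and 2 now follow from the formulas. Exchanging $(a,x)$ with $(b,y)$ inverts $R_c$, so it suffices to prove parts 3 and 4 in the variable $x$.

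Each term of $P$ is a concave nondecreasing function of the concave function $a^v(x)$. So $P$ and $\ln P$ are concave in $x$. Each nonzero term of $Q$ is a positive constant divided by a positive concave function of $x$, so it is log-convex. Sums of log-convex functions are log-convex, so $\ln Q$ is convex in $x$. This proves part 3.

For part 4, put $\tau=t^\alpha\le1$. Replacing $x$ by $tx$ multiplies $a^v(x)$ and $o^v(x)$ by at least $\tau$. So each term of $P$ is multiplied by at least $\tau$, and each term of $Q$ by at most $1/\tau$. This gives the exponent $2\alpha$.

Under full turnout, $P+Q=|V|$. Let $p_v$ be the terms of $P(x,y)$ and $\bar p$ their mean, so that $R_c(x,y)=\bar p/(1-\bar p)$. The terms of $P(tx,y)$ are at least $F(p_v)$, where
$$F(p)=\frac{\tau p}{\tau p+1-p}.$$
The function $F$ is convex on $[0,1]$, so their mean is at least $F(\bar p)$. Hence
$$R_c(tx,y)\ge\frac{F(\bar p)}{1-F(\bar p)}=\tau R_c(x,y).\qquad∎$$

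**Proof of Lemma 2.** Write a voter's supports as $a_c(w)=a_{c0}+\sum_{j=1}^na_{cj}w_j$ for $c\in C\cup\{\bot\}$. Rescale them by a common factor so that $\sum_ca_{c0}=1$. Use the issues $0,1,\dots,n$.

Issue 0 has initial salience 1, rate 0 and scores $q_0(c)=a_{c0}$. Issue $j\ge1$ has initial salience 0, rate $\rho_j=\sum_ca_{cj}$ and scores $q_j(c)=a_{cj}/\rho_j$. If $\rho_j=0$, give the whole score to any one candidate. The resulting supports are exactly the $a_c(w)$. ∎

### A.2 Proofs from Section 3

**Proof of Lemma 3.** For fixed $y$, the function $\Psi(\cdot,y)$ is a smooth, concave, nondecreasing function of the values $a^v(x),o^v(x)$. So the chain rule gives a supergradient in $O(1)$ passes. The same applies to the variable $y$.

Let $d$ be a supergradient at $x\in\Delta_\delta$. Monotonicity gives $d\ge0$. By Lemma 1(4), for $0<t<1$,
$$\kappa\ln t\le\Psi(tx,y)-\Psi(x,y)\le(t-1)\,d\cdot x .$$
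Letting $t\to1$ gives $d\cdot x\le\kappa\le2$. Every coordinate of $x$ is at least $\delta/n$, so $\|d\|_2\le\|d\|_1\le G$. Subgradients in $y$ obey the same bound, by symmetry.

The diameter of $\Delta_\delta$ is at most $\sqrt2$. With the stated step size, projected gradient descent therefore has regret at most $\sqrt2\,G\sqrt T$ (Zinkevich 2003). Adding the two regret bounds and using Lemma 1(3), we get for all $x,y\in\Delta_\delta$
$$\Psi(x,\bar y)-\Psi(\bar x,y)\le\frac1T\sum_t\big(\Psi(x,y_t)-\Psi(x_t,y)\big)\le\frac{2\sqrt2\,G}{\sqrt T}\le\delta .$$
In particular, $\Psi(x,\bar y)\le\ln\Lambda+\delta$ and $\Psi(\bar x,y)\ge\ln\Lambda-\delta$ on $\Delta_\delta$.

For $w\in\Delta$, let $w'=(1-\delta)w+(\delta/n)\mathbf 1\in\Delta_\delta$. By Lemma 1(2) and (4),
$$\Psi(w,\bar y)\le\Psi(w',\bar y)+2\ln\frac1{1-\delta}\le\ln\Lambda+4\delta,$$
using $\delta\le1/5$. Similarly $\Psi(\bar x,w)\ge\ln\Lambda-4\delta$. This proves the lemma with $\delta$ to spare. Since $G$ and $T$ are polynomial in $n/\varepsilon$, the spare $\delta$ absorbs rounding of the gradients, iterates and $\ln\Lambda$ to inverse-polynomial accuracy. ∎

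**Proof of Lemma 4.** We use the following form of the PCP and parallel repetition theorems (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity).

> For every $\eta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time reduction from a formula $\phi$ to a biregular bipartite graph $(U,Z,E)$ with maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\ell:U\cup Z\to\Sigma$ satisfies $e=(u,z)$ if $\pi_e(\ell(u))=\ell(z)$. If $\phi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction.

*Construction.* Set
$$M=\lceil8/\epsilon^2\rceil,\qquad D=\lceil18N/\epsilon^3\rceil,\qquad\eta=D^{-4M}.$$
The messages are the pairs in $U\times\Sigma$. Make the following random choices.

- Choose a uniform scale $s\in\{0,\dots,M-1\}$, and put $k=D^{2s+1}$.
- Choose a uniform $z\in Z$, and independent uniform edges $e_i=(u_i,z)$ at $z$, for $i=1,\dots,k$.
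- Independently for each $\tau\in\Sigma$, let $\xi_\tau=N$ with probability $1/N$, and $\xi_\tau=0$ otherwise.

Define
$$g_{u,\sigma}=\frac{|U|}k\sum_{i:\,u_i=u}1,\qquad h_{u,\sigma}=\frac{|U|}k\sum_{i:\,u_i=u}\xi_{\pi_{e_i}(\sigma)} .$$
To make all outcomes equally likely, always draw $D^{2M-1}$ edges and use the first $k$, and draw each $\xi_\tau$ from $N$ equally likely cases. As $M,D,N,|\Sigma|$ are constants, the list of outcomes has polynomial length.

*Part 1.* By biregularity each $u_i$ is uniform on $U$. So $\mathbb E\,g_{u,\sigma}=1$.

*Part 2.* Let $\ell$ satisfy all edges, and let $x^\circ$ put $1/|U|$ on each message $(u,\ell(u))$. Then $g\cdot x^\circ=1$ and $h\cdot x^\circ=\xi_{\ell(z)}$. The latter has the required distribution given $(s,z,e_1,\dots,e_k)$, so it is independent of $g$. Given these choices and $\xi_{\ell(z)}=0$, every $\xi_\tau$ has mean at most 1. So the conditional mean of $h$ is at most $g$.

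*Part 3.* Let $\phi$ be unsatisfiable and fix $x\in\Delta$. Write $|U|\,x_{u,\sigma}=m_u\,\mu_u(\sigma)$, where $m_u\ge0$ and $\mu_u$ is a distribution on $\Sigma$. The mean of $m_u$ over $U$ is at most 1, and
$$h\cdot x-g\cdot x=\frac1k\sum_{i=1}^km_{u_i}\sum_\sigma\mu_{u_i}(\sigma)\big(\xi_{\pi_{e_i}(\sigma)}-1\big).$$
At scale $s$, call $u$ *light* if $m_u\le k/D$, *heavy* if $m_u>kD$, and *medium* otherwise. Split the sum accordingly as $S_{\rm light}+S_{\rm med}+S_{\rm heavy}$.

*Heavy vertices.* By Markov's inequality, at most a $1/(kD)$ fraction of $U$ is heavy. So $\Pr[S_{\rm heavy}\ne0]\le1/D$.

*Medium vertices.* A vertex is medium when $D^{2s}<m_u\le D^{2s+2}$, which holds for at most one of the $M$ scales. Since $\mathbb E|\xi_\tau-1|\le2$, we get $\mathbb E|S_{\rm med}|\le2/M$.

*Light vertices.* Fix $s$. We have $S_{\rm light}=\sum_\tau p_\tau(\xi_\tau-1)$, where
$$p_\tau=\frac1k\sum_{i:\,u_i\text{ light}}m_{u_i}\,\mu_{u_i}\big(\pi_{e_i}^{-1}(\tau)\big).$$
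The $\xi_\tau$ are independent of each other and of the edges, with mean 1 and variance less than $N$. So $\mathbb E S_{\rm light}^2\le N\,\mathbb E\sum_\tau p_\tau^2$.

For edges $e=(u,z)$ and $e'=(u',z)$, define the agreement probability
$$\chi(e,e')=\sum_\tau\mu_u\big(\pi_e^{-1}(\tau)\big)\,\mu_{u'}\big(\pi_{e'}^{-1}(\tau)\big)\le1 .$$
Then
$$\sum_\tau p_\tau^2=\frac1{k^2}\sum_{i,i':\ u_i,u_{i'}\text{ light}}m_{u_i}m_{u_{i'}}\,\chi(e_i,e_{i'}).$$

We claim that $\mathbb E\,\chi(e_i,e_{i'})\le\eta$ for $i\ne i'$. Label each $u$ by a sample from $\mu_u$. Independently, label each $z$ by choosing a uniform edge $e'=(u',z)$ and applying $\pi_{e'}$ to a fresh sample from $\mu_{u'}$. The expected fraction of satisfied edges is exactly $\mathbb E\,\chi(e_i,e_{i'})$, and soundness bounds it by $\eta$.

The terms with $i\ne i'$ thus contribute at most $(k/D)^2\eta=D^{4s-4M}\le1/D$ in expectation. For light $u$ we have $m_u^2\le(k/D)m_u$, so the terms with $i=i'$ also contribute at most $1/D$. Hence $\mathbb ES_{\rm light}^2\le2N/D$.

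Finally, apply Markov's inequality to $|S_{\rm med}|$ and to $S_{\rm light}^2$, at deviation $\epsilon/2$ each:
$$\Pr\big[|h\cdot x-g\cdot x|>\epsilon\big]\le\frac4{M\epsilon}+\Big(\frac1D+\frac{8N}{D\epsilon^2}\Big)\le\frac\epsilon2+\frac\epsilon2.\qquad∎$$

**Proof of Theorem 1.** Use electorate (1), with a fixed unsatisfiable $\phi'$ and a positive rational $\lambda\le\delta/4$. If $\phi$ is satisfiable, Lemma 5(1) with $\gamma=0$ gives
$$r(A,x^\circ)\ge\psi_\lambda(\theta)-2\theta.$$
Otherwise, Lemma 5(2) gives, for every $w$,
$$r(A,w)\le\lambda(1+2\theta)^\alpha+2\theta\le\delta/2+2\theta.$$
For a small constant $\theta$, the first bound is at least $1-\delta$ and the second is at most $\delta$. ∎

**Proof of Theorem 4.** Apply Lemma 4 to $\phi$ with $\epsilon\le N^{-\alpha}$. For each pair $(g,h)$ create a voter with
$$a_A=\Big(\frac{1+h\cdot w}N\Big)^\alpha,\qquad a_B=(1+g\cdot w)^\alpha .$$

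Suppose $\phi$ is unsatisfiable. At every $w$ we have $1+h\cdot w\le2(1+g\cdot w)$ except with probability $\epsilon$. So $r^*\le(2^\alpha+1)N^{-\alpha}$.

Suppose $\phi$ is satisfiable, and let $w=\beta x^\circ+\gamma y$ for any $y\in\Delta$. The event $h\cdot x^\circ=N$ has probability $1/N$ and implies $h\cdot w\ge\beta N$. It is independent of the event $g\cdot w\le2$, which has probability at least $1/2$ by Markov's inequality. So
$$r^*\ge\frac1{2N}\cdot\frac{\beta^\alpha}{\beta^\alpha+3^\alpha}.$$

Since $\alpha>1$, the ratio of the two bounds tends to infinity with $N$. So does the ratio of the corresponding odds. ∎

**Proof of Proposition 1.** All voters have the same total salience. Therefore
$$r(c,w)=\frac{B^c+\sum_iQ_i^cf_i(w_i)}{B^*+\sum_iQ_i^*f_i(w_i)},$$
where $B^c=\sum_va_c^v(0)$, $Q_i^c=\sum_vq_i^v(c)$, and a star denotes the sum over $C$.

Fix the other candidates' strategies, and let $m$ be the best share $c$ can get. The best responses of $c$ are exactly the maximizers of $\sum_id_if_i(w_i)$, where $d_i=Q_i^c-mQ_i^*$.

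If $d_i<0$, a maximizer leaves $f_i(w_i)$ at the value it has without $c$'s spending; otherwise withdrawing that spending would increase the sum. By monotonicity, a convex combination of maximizers leaves it at that value too. The terms with $d_i\ge0$ are concave. So the set of best responses is convex.

By continuity, the best-response correspondence is nonempty-valued and has a closed graph. Kakutani's theorem gives a pure equilibrium. ∎

**Proof of Theorem 5.** Run Algorithm 1 on each $R_c$, obtaining $\bar x^c,\bar y^c,\Lambda_c$.

*Part 1.* The proof of Theorem 2 shows that $\bar x^c$ secures odds $e^{-\varepsilon}\beta_c^\kappa\Lambda_c$. It also shows that if all rivals play $\bar y^c$, the odds of $c$ are at most $e^\varepsilon\gamma_c^{-\kappa}\Lambda_c$.

*Part 2.* For $w\in\Delta$, let $S_c(w)$ be the set of $x\in\Delta$ maximizing $R_c(\gamma_cw+\beta_cx,\ \gamma_cw)$. By Lemma 1(2) and (3), this set is nonempty and convex, and $S_c$ has a closed graph. Kakutani's theorem gives a point
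$$w=\sum_c\beta_c\hat x^c\qquad\text{with }\hat x^c\in S_c(w)\text{ for all }c.$$

Let every candidate play $w$, so that the total investment is $w$. A deviation of $c$ to $x$ produces $w'=\gamma_cw+\beta_cx$. Using $w'\ge\gamma_cw$, then the choice of $\hat x^c$, and then $\beta_c\hat x^c\le w$,
$$R_c(w',w')\le R_c(w',\gamma_cw)\le R_c(\gamma_cw+\beta_c\hat x^c,\gamma_cw)\le R_c\big((1+\gamma_c)w,\gamma_cw\big).$$
By Lemma 1(4), the last term is at most $(1+\gamma_c)^\kappa\gamma_c^{-\kappa}R_c(w,w)$.

*Part 3.* Let $t=1/(2|C|)$, and let every candidate play $w=t\sum_c(\bar x^c+\bar y^c)$. Then
$$R_c(w,w)\ge R_c(t\bar x^c,w)\ge e^{-\varepsilon}t^\kappa\Lambda_c.$$
Any deviation of $c$ produces a total investment $w'\ge\gamma_ct\,\bar y^c$, so
$$R_c(w',w')\le e^\varepsilon(\gamma_ct)^{-\kappa}\Lambda_c.$$
The ratio of the two bounds is the stated factor. ∎

### A.3 Proofs from Section 4

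**Proof of Proposition 2.** Choose a rational $\lambda<1$ with $\lambda\gamma^{-\alpha}>K$. Use electorate (1), with a fixed unsatisfiable $\phi'$ and a small constant $\theta$.

If $\phi$ is satisfiable, then $A$ can secure odds $K$ by Lemma 5(1). If not, Lemma 5(2) gives, at every $w$,
$$r(A,w)\le\frac{\lambda(1+2\theta)^\alpha}{1+\lambda(1+2\theta)^\alpha}+2\theta,$$
which is a constant below $1/2$ when $\theta$ is small.

Run the supposed algorithm under its time bound. If it outputs a strategy, evaluate that strategy against the reply $y=0$, to constant precision. A share above $1/2$ results if $\phi$ is satisfiable, and otherwise every strategy gives at most the constant above. This decides SAT in polynomial time. ∎
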